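# A Characterization of Adversarially Robust Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which classes of real-valued functions can be agnostically PAC learned against a given test-time adversary. For every class, every perturbation function and every $p\in[1,\infty)$, learnability with the robust $\ell_p$ loss is equivalent to finiteness, at all scales, of a combinatorial parameter that we call the lifted fat-shattering dimension. This answers a question of Attias and Hanneke. The dimension also gives the exact limit of the achievable excess $\ell_1$ error, and it yields chaining rates.

For the cutoff loss, which includes robust classification, we determine the leading term of the agnostic sample complexity, up to logarithms, for each class and adversary whose robust loss class has finite VC dimension $V$. If the robust shattering dimension is $d\ge1$, then $\tilde O(d/\epsilon^2+V/\epsilon)$ examples suffice and $\Omega(d/\epsilon^2)$ are necessary. The proof rests on a packing bound for near-maximum independent sets.

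## 1 Introduction

A predictor deployed against an adversary must be accurate at every input to which a test point $x$ can be moved. Write $\mathcal U(x)$ for the set of these inputs. Montasser, Hanneke and Srebro [MHS19] proved that binary classes of finite VC dimension are learnable in this sense. Montasser [M26] and Hanneke and Shaeiri [HS26] recently made the sample complexity linear in the VC dimension, which settles the worst case over adversaries. Against a fixed adversary, finite VC dimension is not necessary, and binary learnability is characterized by orientations of a global one-inclusion graph [MHS22].

For real-valued classes, Attias and Hanneke [AH23] proved that finite fat-shattering dimension is sufficient and asked for a necessary condition. Their condition is not necessary: if every $\mathcal U(x)$ is the whole domain, then constant predictors compete with all functions. The binary characterization does not supply the answer either. It works through the realizable case, and in regression realizable and agnostic learnability differ even without an adversary [AHKKV23].

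We study the two models of [AH23]. In *robust regression* the loss of $f$ on $(x,y)$ is $\sup_{z\in\mathcal U(x)}|f(z)-y|^p$. In *robust $(\eta,\beta)$-regression* the loss indicates whether the worst-case deviation exceeds a cutoff. We ask, for a given adversary, *exactly which classes are learnable, and how many examples does a given class need?*

**Main results.** Let $\operatorname{lfat}(\gamma)$ denote the lifted fat-shattering dimension at scale $\gamma$ (Definition 2.2).

- In Section 3 we prove, for every $p\in[1,\infty)$, that
$$\mathcal H\text{ is robustly learnable with the }\ell_p\text{ loss}\iff \operatorname{lfat}(\gamma)<\infty\text{ for all }\gamma>0 .$$
For $p=1$, the infimum of the achievable excess errors is exactly $\inf\{\gamma>0:\operatorname{lfat}(\gamma)<\infty\}$.

- In Section 4 we prove a chaining bound. If $\operatorname{lfat}(\gamma)=O(\gamma^{-q})$, the sample complexity is $\tilde O(\epsilon^{-\max\{q,2\}})$ for $p=1$ and $\tilde O(\epsilon^{-\max\{q,1+q/2\}})$ for $p>1$.

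- In Section 5 we characterize learnability in the $(\eta,\beta)$ model. When the robust loss class has VC dimension $V<\infty$ and the robust shattering dimension is $d\geq1$, we prove
$$\Omega\left(\frac d{\epsilon^2}\right)\le\mathcal M_{\rm AG}\le\tilde O\left(\frac d{\epsilon^2}+\frac V\epsilon\right).$$
This is new even for binary classification. Earlier upper bounds multiply $1/\epsilon^2$ by the VC dimension [HS26] or by the global one-inclusion dimension [MHS22], and both can be arbitrarily large when $d=1$.

**Technical contributions and related work.**

*Robust regression.* Fat-shattering fixes $d$ points and asks for all sign patterns on them. A lifted cube allows many samples for each pattern and asks for matchings between neighboring patterns. It is related to the pseudo-cubes of multiclass learning [DS14, BCDMY22], and its matched pairs are real-valued analogues of the edges in [MHS22]. Hall's theorem was previously applied to one-inclusion graphs in [ADDST24].

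The link to agnostic regression comes from *one-sided* constraints on the range of a function over $\mathcal U(x)$. An agnostic learner is a weak learner for these constraints, and learning them suffices to compete with the class. We also use compression by boosting [DMY16], finite covers built from realizable learners [HKLM22], and aggregation of local empirical minimizers [RST17]. For the exact scale of learnability without an adversary, see [AMMSW26].

*Robust $(\eta,\beta)$-regression.* A two-term agnostic bound is known for non-robust multiclass learning [CEHKMMZ25]. Its proof shortens the list of candidate labels at each point. In the robust problem, conflicts between examples form a general graph, and we need a different argument. We use minimax prediction under moment constraints [GD04, FT16]. Either the minimax predictor already does as well as the class, or the best hypothesis is a near-maximum independent set for a distribution that the learner knows. We prove that such hypotheses have small metric entropy.

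## 2 Problem Setup and Preliminaries

Fix a nonempty class $\mathcal H\subseteq[0,1]^{\mathcal X}$ and a map $\mathcal U:\mathcal X\to2^{\mathcal X}$ with $x\in\mathcal U(x)$. The learner knows both. The set $\mathcal X$ is arbitrary. To avoid measurability assumptions, all distributions have countable support. No bound depends on the support.

**Learning models.** Define
$$\operatorname{Err}_{\ell_p}(f;\mathcal D)=\mathbb E\sup_{z\in\mathcal U(x)}|f(z)-y|^p,\qquad \operatorname{Err}_\eta(f;\mathcal D)=\mathbb P\Big(\sup_{z\in\mathcal U(x)}|f(z)-y|>\eta\Big).$$
The sample complexity $\mathcal M_p(\epsilon,\delta)$ is the least $m\ge1$ for which some learner has the following guarantee. For every $\mathcal D$ on $\mathcal X\times[0,1]$, given $m$ independent examples, with probability at least $1-\delta$ it outputs $f:\mathcal X\to[0,1]$ with
$$\operatorname{Err}_{\ell_p}(f;\mathcal D)\le\inf_{h\in\mathcal H}\operatorname{Err}_{\ell_p}(h;\mathcal D)+\epsilon .$$
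The class is *learnable* if this number is finite for all $\epsilon,\delta\in(0,1)$.

For $\eta,\beta\ge0$, define $\mathcal M_{\rm AG}(\epsilon,\delta)$ in the same way, with the goal $\operatorname{Err}_{\eta+\beta}(f;\mathcal D)\le\inf_h\operatorname{Err}_\eta(h;\mathcal D)+\epsilon$. Its restriction to distributions on which some $h\in\mathcal H$ has $\operatorname{Err}_\eta(h;\mathcal D)=0$ is $\mathcal M_{\rm RE}$. In this model learners may be randomized.

The cutoff inequality in [AH23] is non-strict, which amounts to an arbitrarily small change of $\eta$ and $\beta$. With our convention, $\eta=\beta=0$ gives robust classification.

**Complexity measures.** A *signed example* is a triple $c=(x,a,s)\in\mathcal X\times[0,1]\times\{\pm1\}$. A function $f$ *$\gamma$-satisfies* it if
$$s\,(f(z)-a)\ge-\gamma\quad\text{for all }z\in\mathcal U(x).$$
The examples $(x,a,+1)$ and $(x',a',-1)$ *conflict at scale $\gamma$* if
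$$\mathcal U(x)\cap\mathcal U(x')\neq\emptyset\quad\text{and}\quad a-a'>2\gamma.$$
The examples that a function $\gamma$-satisfies form a conflict-free set. Conversely, all members of a conflict-free set $I$ are $\gamma$-satisfied by
$$f_I(z)=\sup\big(\{0\}\cup\{a-\gamma:(x,a,+1)\in I,\ z\in\mathcal U(x)\}\big).\tag{1}$$

Two sequences of signed examples form a *flip* if they conflict in one coordinate and agree in all the others. Suppose that some sets of signed examples, together with their subsets, are declared *admissible*. A sequence or distribution is admissible if its set of entries or its support is.

**Definition 2.1 (Lifted cube).** A *lifted $d$-cube at scale $\gamma$* consists of an integer $N\ge1$ and:

1. for each $s\in\{\pm1\}^d$, a list of $N$ admissible sequences of length $d$ with sign vector $s$, repetitions allowed;
2. for each edge $\{s,s'\}$ of the Boolean cube, a perfect matching between the two lists in which at least half of the pairs are flips.

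**Definition 2.2 (Lifted dimensions).** Each of the following is the supremum of the $d$ for which a lifted $d$-cube exists, or $0$ if none exists.

- For $\operatorname{lfat}(\gamma)$, the scale is $\gamma$. A set is admissible if a single $h\in\mathcal H$ $0$-satisfies all its members.
- For $\operatorname{ldim}(\eta,\beta)$, the scale is $\eta+\beta$. A set is admissible if a single $h\in\mathcal H$ has $\sup_{z\in\mathcal U(x)}|h(z)-a|\le\eta$ for all its members $(x,a,s)$.

When $N=1$, the $i$th example depends only on $s_i$. If also $\mathcal U(x)=\{x\}$, the first definition becomes the usual fat-shattering dimension $\operatorname{fat}(\mathcal H,\gamma)$, up to the strictness of an inequality.

**Notation.** The symbol $\lesssim$ hides universal constants, which are also denoted by $C$. The notation $\tilde O$ hides polylogarithmic factors and treats $p$ as fixed. Sample sizes denoted by $n$ are at least $3$ in upper bounds.

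## 3 Robust Regression

**Theorem 3.1.** *Let $p\in[1,\infty)$. The class $\mathcal H$ is robustly learnable with the $\ell_p$ loss if and only if $\operatorname{lfat}(\gamma)<\infty$ for every $\gamma>0$. More precisely, let $\gamma,\epsilon,\delta\in(0,1)$ and $d=\operatorname{lfat}(\gamma)$.*

*(a) Algorithm 1 gives*
$$\mathcal M_p(p\gamma+\epsilon,\delta)=\tilde O\left(\frac{d+1+\ln(1/\delta)}{\epsilon^2}\right).$$

*(b) If $\epsilon<\gamma$ and $m=\mathcal M_1(\gamma-\epsilon,\delta)$, then $d\lesssim\frac m{\epsilon^2}\ln^2\frac{2m}\epsilon$.*

*(c) If $m=\mathcal M_p\big(\frac12(\gamma/2)^p,\delta\big)$, then $d\lesssim\frac m{\gamma^2}\ln^2\frac{2m}\gamma$.*

**Remark 3.2.** In particular, learnability does not depend on $p$. Parts (a) and (b) also give, for every $\delta\in(0,1)$,
$$\inf\{\epsilon>0:\mathcal M_1(\epsilon,\delta)<\infty\}=\inf\{\gamma>0:\operatorname{lfat}(\gamma)<\infty\}.$$

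The next proposition shows that Theorem 3.1 contains the sufficient condition of [AH23], and that lists with $N>1$ are needed. Part (a) adapts the bagging argument of [M26, HS26].

**Proposition 3.3.**

*(a) For every $\mathcal U$ and $\gamma\in(0,1)$, we have $\operatorname{lfat}(\gamma)\lesssim F\ln^2(2F/\gamma)$, where $F=\operatorname{fat}(\mathcal H,\gamma/16)+1$.*

*(b) There are $\mathcal H$ and $\mathcal U$ with $\operatorname{lfat}(\gamma)=\infty$ for all $\gamma<1/2$ that have no lifted $2$-cube with $N=1$ at any scale.*

A *score* is a function $w$ from signed examples to $[-1,1]$ such that $w(c)+w(c')\le0$ whenever $c,c'$ conflict. The set on which a sum of scores is positive is conflict-free.

**Definition 3.4 (Weak scheme).** A *$(k,\theta)$-scheme* assigns to each sequence $T$ of $k$ signed examples a nonempty list $W(T)$ of at most $4^k$ scores, with the following property. For every finitely supported admissible distribution $P$, there are $T\in\operatorname{supp}(P)^k$ and $w\in W(T)$ with $\mathbb E_Pw\ge\theta$.

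> **Algorithm 1: Robust regression at one scale**
>
> **Input:** Two samples $S_1,S_2$ of size $n$, and a $(d+1,1/4)$-scheme at scale $\gamma$.
>
> 1. Form all signed examples $(x,a,s)$ with $x$ appearing in $S_1$ and $a\in\{0,1/n,\dots,1\}$.
> 2. Form all sums of $\lfloor32\ln(2n)\rfloor+1$ scores taken from lists $W(T)$, where each $T$ consists of these examples.
> 3. Let $\mathcal F_\gamma$ consist of the functions $f_I$, where $I$ is the positive set of such a sum.
>
> **Output:** A minimizer over $\mathcal F_\gamma$ of the empirical robust loss on $S_2$.

**Proof overview and algorithm outline.** The proofs are in Appendices B and C. If there is no lifted $(d+1)$-cube, then Hall's theorem and minimax duality produce the required scheme. Boosting shows that, for any fixed $h$, some $f\in\mathcal F_\gamma$ stays close to the interval spanned by $h(\mathcal U(x))$ for most $x$. Its robust loss is then nearly as small as that of $h$, whatever the label.

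For the converse, label the positive examples $1$ and the negative examples $0$. On a conflicting pair, every predictor has total $\ell_1$ loss at least $1$, whereas the two constraints promise a total below $1-2\gamma$. The difference turns any agnostic learner into a weak scheme, and a weak scheme rules out large lifted cubes.

## 4 Improved Sample Complexity via Chaining and Aggregation

In this section we allow any label space and any loss $\ell(t,y)\in[0,1]$ that is convex and $L$-Lipschitz in $t\in[0,1]$. Its robust version is $\sup_{z\in\mathcal U(x)}\ell(f(z),y)$.

**Theorem 4.1.** *Let $1\le J\le\log_2n$, $\gamma_j=2^{-j}$ and $\Lambda_j=(\operatorname{lfat}(\gamma_j)+1)\ln^3n+\ln(1/\delta)$. With probability at least $1-\delta$, Algorithm 2 with $j_0=0$ has excess robust error*
$$\lesssim L\Big(\gamma_J+\sum_{j=1}^J\gamma_j\sqrt{\Lambda_j/n}\Big).$$
*For the $\ell_p$ loss with $p>1$, and any $1\le j_0\le J$, the bound is*
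$$\lesssim p\Big(\gamma_J+\sum_{j=j_0+1}^J\gamma_j\sqrt{\Lambda_j/n}\Big)+\frac{p^2}{p-1}\cdot\frac{\Lambda_{j_0}}n .$$

The *interval loss* has closed intervals in $[0,1]$ as labels and charges the distance to the interval. For this loss the first bound has the right exponent on every sufficiently rich class.

**Corollary 4.2.** *Fix $\delta<1/15$. If $\operatorname{lfat}(\gamma)=O(\gamma^{-q})$, then $\tilde O(\epsilon^{-\max\{q,2\}})$ examples suffice for every fixed loss as above, and $\tilde O(\epsilon^{-\max\{q,1+q/2\}})$ suffice for $\ell_p$ with $p>1$. For the interval loss, the sample complexity $\mathcal M$ satisfies*
$$\limsup_{\epsilon\to0}\frac{\ln\mathcal M(\epsilon,\delta)}{\ln(1/\epsilon)}=\limsup_{\gamma\to0}\frac{\ln(1+\operatorname{lfat}(\gamma))}{\ln(1/\gamma)}$$
*for every $\mathcal H$ and $\mathcal U$ for which the right side is at least $2$.*

> **Algorithm 2: Chained robust regression**
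>
> **Input:** Samples $S_1,S_2,S_3$ of size $n$, and levels $j_0\le J$.
>
> 1. Build $\mathcal F_{\gamma_1},\dots,\mathcal F_{\gamma_J}$ from $S_1$ as in Algorithm 1.
> 2. For each sequence $(f_1,\dots,f_J)$ with $f_j\in\mathcal F_{\gamma_j}$, put $g_0=1/2$ and $g_j=g_{j-1}+\operatorname{clip}_{[-2\gamma_j,2\gamma_j]}(f_j-g_{j-1})$.
> 3. For each prefix $(f_1,\dots,f_{j_0})$, choose a continuation whose $g_J$ has the least robust loss on $S_2$.
>
> **Output:** The chosen function if $j_0=0$. Otherwise, the aggregate of the chosen functions on $S_3$ given by Lemma D.1.

**Proof overview and algorithm outline.** The proof is in Appendix D. Two functions can respect the same ranges and still be far apart, so the classes $\mathcal F_{\gamma_j}$ cannot be chained directly. Clipping forces consecutive functions to be uniformly close. It also limits the cost of a failure at level $j$ to $O(\gamma_j)$. For $p>1$ the robust loss is exp-concave, which permits aggregation at rate $1/n$.

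## 5 Robust $(\eta,\beta)$-Regression

The lemmas behind Theorem 3.1 also extend the binary bounds of [MHS22] to this model.

**Theorem 5.1.** *Let $D=\operatorname{ldim}(\eta,\beta)$ and $\epsilon,\delta\in(0,1/16]$. Then*
$$\frac{D-1}{32\epsilon}\le\mathcal M_{\rm RE}\le\tilde O\left(\frac{D+\ln(1/\delta)}\epsilon\right),\qquad \mathcal M_{\rm RE}\le\mathcal M_{\rm AG}\le\tilde O\left(\frac{D+\ln(1/\delta)}{\epsilon^2}\right).$$

**Agnostic setting.** Theorem 5.1 leaves a factor $1/\epsilon$ between the agnostic bounds. We now identify the coefficient of $1/\epsilon^2$.

The *conflict graph* has vertex set $\mathcal X\times[0,1]$. It joins $(x,y)$ and $(x',y')$ when $\mathcal U(x)\cap\mathcal U(x')\neq\emptyset$ and $|y-y'|>2(\eta+\beta)$. Apply (1), taking each example with both signs. It follows that a set of examples can be robustly fitted within $\eta+\beta$ exactly when it is independent. The learner must therefore find an independent set that is almost as heavy as every member of
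$$\mathcal R=\{R_h:h\in\mathcal H\},\qquad R_h=\Big\{(x,y):\sup_{z\in\mathcal U(x)}|h(z)-y|\le\eta\Big\}.$$
Each $R_h$ is itself independent.

A family of independent sets *shatters* $d$ edges if every choice of one endpoint from each edge is contained in a member of the family. The *robust shattering dimension* is the largest number of edges shattered by $\mathcal R$. It is the case $N=1$ of $\operatorname{ldim}$, and for binary classification it is the dimension introduced in [MHS19].

**Theorem 5.2.** *Suppose that the robust shattering dimension is $d\ge1$ and that $V=\operatorname{VC}(\mathcal R)<\infty$. For $\epsilon,\delta\in(0,1/64)$,*
$$\frac d{\epsilon^2}+\frac{\operatorname{ldim}(\eta,\beta)}\epsilon\ \lesssim\ \mathcal M_{\rm AG}(\epsilon,\delta)\ \le\ \tilde O\left(\frac{d+\ln(1/\delta)}{\epsilon^2}+\frac V\epsilon\right).$$
*In particular, for fixed $\delta$ and $\epsilon\le d/V$, the sample complexity is $\tilde\Theta(d/\epsilon^2)$.*

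**Remark 5.3.** The quantity $V$ is finite whenever $\mathcal H$ and $\mathcal U$ are semialgebraic, since $\mathcal R$ is then a semialgebraic family. This covers ReLU networks of a fixed architecture against $\ell_1$, $\ell_2$ or $\ell_\infty$ balls. Both terms of the upper bound are needed. For every $k\geq2$, Appendix C gives a binary class with $d=1$ and $V\le k\le\operatorname{ldim}(0,0)$. Its agnostic sample complexity is $\tilde\Theta(1/\epsilon^2+k/\epsilon)$.

For a distribution $Q$ on the vertices of a graph, let $\alpha(Q)$ be the supremum of $Q(I)$ over independent sets $I$. The main ingredient is the following lemma, which holds in every graph.

**Lemma 5.4 (Packing near-maximum independent sets).** *Let $\mathcal F$ be a family of independent sets that shatters no $d+1$ edges, and suppose that $Q(R)\ge\alpha(Q)-\rho$ for all $R\in\mathcal F$. Let $0<16\rho\le\Delta\le1$. If $\mathcal P\subseteq\mathcal F$ is nonempty and satisfies $Q(R\triangle R')\ge\Delta$ for all distinct $R,R'\in\mathcal P$, then*
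$$\ln|\mathcal P|\lesssim\frac{d+1}\Delta\ln^2\frac{2(d+1)}\Delta .$$

> **Algorithm 3: Agnostic robust $(\eta,\beta)$-regression**
>
> **Input:** Samples $S_0,\dots,S_J,S'$ of size $n$, where $J=\lceil\log_2n\rceil$. Let $\mathcal D_j$ be the empirical distribution of $S_j$.
>
> **Parameters:** Tolerances $u,t_0,\dots,t_J$, set in Appendix E.
>
> Put $\mathcal F_0=\mathcal R$. For $j=0,\dots,J$:
>
> 1. Let $\mathcal Q_j$ be the set of distributions $Q$ such that $|Q(R)-\mathcal D_j(R)|\le t_j$ for all $R\in\mathcal F_j$, and $Q(R\triangle R')\ge\frac12\mathcal D_j(R\triangle R')-u$ for all $R,R'\in\mathcal R$.
> 2. Put $\alpha_j=\inf_{Q\in\mathcal Q_j}\alpha(Q)$. Choose a random independent set $I_j$ with $\mathbb E\,Q(I_j)\ge\alpha_j$ for all $Q\in\mathcal Q_j$.
> 3. Choose $Q_j\in\mathcal Q_j$ with $\alpha(Q_j)\le\alpha_j+t_j$. Put $\mathcal F_{j+1}=\{R\in\mathcal R:Q_j(R)\ge\alpha(Q_j)-3t_j\}$.
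>
> **Output:** Draw $\lceil n\ln(4/\delta)\rceil$ copies of each $I_j$. Return a predictor that fits the copy containing the most points of $S'$.

**Proof overview and algorithm outline.** The proof is in Appendix E. With high probability $\mathcal D\in\mathcal Q_j$ in every round. If $\alpha_j$ is at least the weight of the best hypothesis, then $I_j$ is good enough. Otherwise that hypothesis belongs to $\mathcal F_{j+1}$. By Lemma 5.4, the dimension $V$ affects $\mathcal F_{j+1}$ only at distances $O(t_j)$. This lets us halve the tolerance until it reaches $\tilde O(\sqrt{d/n}+V/n)$.

## 6 Discussion

Lifted cubes characterize learnability in both models of robust regression, for every adversary. Several quantitative questions remain.

(i) For a fixed $\ell_p$ loss, our upper and lower bounds differ by powers of $1/\epsilon$, and for $p>1$ also in the scale. If $\operatorname{lfat}(\gamma)$ has order $\gamma^{-q}$ with $q\ge2$, the $\ell_1$ exponent lies in $[q-2,q]$. Which values occur?

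(ii) What determines the leading agnostic term for the cutoff loss when $V=\infty$?

(iii) Our learners are improper, rely on compactness, and use the whole map $\mathcal U$. When can they be implemented efficiently?

## References

- [AB99] M. Anthony, P. Bartlett. *Neural Network Learning: Theoretical Foundations.* 1999.
- [ADDST24] J. Asilis, S. Devic, S. Dughmi, V. Sharan, S.-H. Teng. Regularization and optimal multiclass learning. COLT 2024.
- [AH23] I. Attias, S. Hanneke. Adversarially robust PAC learnability of real-valued functions. ICML 2023.
- [AHHM21] N. Alon, S. Hanneke, R. Holzman, S. Moran. A theory of PAC learnability of partial concept classes. FOCS 2021.
- [AHKKV23] I. Attias, S. Hanneke, A. Kalavasis, A. Karbasi, G. Velegkas. Optimal learners for realizable regression. NeurIPS 2023.
- [AMMSW26] S. Aiyer, Y. Mansour, S. Moran, H. Shao, T. Waknine. Scale-sensitive shattering: learnability and evaluability at optimal scale. arXiv:2605.13684.
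- [Au07] J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. NeurIPS 2007.
- [BBL05] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. ESAIM: PS, 2005.
- [BCDMY22] N. Brukhim, D. Carmon, I. Dinur, S. Moran, A. Yehudayoff. A characterization of multiclass learnability. FOCS 2022.
- [CEHKMMZ25] A. Cohen, L. Erez, S. Hanneke, T. Koren, Y. Mansour, S. Moran, Q. Zhang. Sample complexity of agnostic multiclass classification: Natarajan dimension strikes back. 2025.
- [DMY16] O. David, S. Moran, A. Yehudayoff. Supervised learning through the lens of compression. NeurIPS 2016.
- [DS14] A. Daniely, S. Shalev-Shwartz. Optimal learners for multiclass problems. COLT 2014.
- [FT16] F. Farnia, D. Tse. A minimax approach to supervised learning. NeurIPS 2016.
- [GD04] P. Grünwald, A. P. Dawid. Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. Ann. Statist., 2004.
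- [GHS05] T. Graepel, R. Herbrich, J. Shawe-Taylor. PAC-Bayesian compression bounds on the prediction error of learning algorithms for classification. Mach. Learn., 2005.
- [HKLM22] M. Hopkins, D. Kane, S. Lovett, G. Mahajan. Realizable learning is all you need. COLT 2022.
- [HLW94] D. Haussler, N. Littlestone, M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. Inf. Comput., 1994.
- [HS26] S. Hanneke, A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260.
- [KRV24] V. Kanade, P. Rebeschini, T. Vaškevičius. Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. JMLR, 2024.
- [LW86] N. Littlestone, M. Warmuth. Relating data compression and learnability. 1986.
- [M26] O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514.
- [MHS19] O. Montasser, S. Hanneke, N. Srebro. VC classes are adversarially robustly learnable, but only improperly. COLT 2019.
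- [MHS22] O. Montasser, S. Hanneke, N. Srebro. Adversarially robust learning: a generic minimax optimal learner and characterization. NeurIPS 2022.
- [RST17] A. Rakhlin, K. Sridharan, A. Tsybakov. Empirical entropy, minimax regret and minimax risk. Bernoulli, 2017.

## A Auxiliary Results

**Lemma A.1 (Compression [LW86, GHS05]).** *Fix a map that sends a sequence of $K$ points and one of $B$ messages to a $\{0,1\}$-valued loss function. Put $\kappa=(K\ln n+\ln B+\ln(2/\delta))/n$. With probability at least $1-\delta$ over an i.i.d. sample of size $n$, every loss function obtained from $K$ sample points has mean at most its empirical mean plus $C\sqrt\kappa$. If it vanishes on the sample, its mean is at most $C\kappa$.*

**Lemma A.2 (Relative deviations [BBL05, Theorem 5.1]).** *Let a family of sets have growth function $\Pi$, and let $u\ge C(\ln\Pi(2n)+\ln(2/\delta))/n$. With probability at least $1-\delta$, the empirical distribution $\hat{\mathcal D}$ of $n$ draws from $\mathcal D$ satisfies $|\mathcal D(A)-\hat{\mathcal D}(A)|\le\sqrt{u\mathcal D(A)}+u$ for every $A$ in the family.*

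**Lemma A.3 (One-inclusion prediction [HLW94, AHHM21]).** *A class of partial binary functions with VC dimension at most $d$ has a deterministic learner whose expected error, given $k$ examples from any finitely supported realizable distribution, is at most $d/(k+1)$.*

**Lemma A.4 (Interpolation [AB99, Theorems 21.13 and 21.14]).** *Let $\mathcal G$ be a class of $[0,1]$-valued functions with $\operatorname{fat}(\mathcal G,\gamma/16)+1\le F$, and draw $m\ge CF\ln^2(2F/\gamma)$ independent points. With probability at least $1-10^{-4}$, every $g\in\mathcal G$ that vanishes on these points satisfies $\mathbb P(g>\gamma)\le10^{-4}$.*

We also use the Kneser–Fan minimax theorem. If $K$ is compact and convex, $M$ is convex, and $G:K\times M\to\mathbb R$ is affine in each argument and continuous in the first, then $\max_K\inf_MG=\inf_M\max_KG$.

## B Lifted Cubes and Weak Schemes

This appendix uses only a set $Z$ divided into positive and negative elements, a conflict relation between the two parts, and a family of admissible sets. A learner here outputs a conflict-free set $I$, and its error under $P$ is $P(Z\setminus I)$.

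**Lemma B.1.** *Suppose that a lifted $d$-cube exists, with $d\ge2$. Let $\xi\in(0,1]$ and $n\le(d-1)/(2\xi)$. For every learner using $n$ examples, there is a finitely supported admissible distribution on which its error exceeds $\xi/16$ with probability at least $1/15$.*

**Proof.** Choose $s$ uniformly, and choose $(c_1,\dots,c_d)$ uniformly from its list. Give index $1$ probability $1-\xi$ and each other index probability $\xi/(d-1)$. Generate the sample by drawing indices independently.

Condition on the drawn indices and on the learner's coins, and let $i\ge2$ be an index that was not drawn. The two members of a flip in direction $i$ give the same training sample, so the output misses the $i$th entry of at least one of them. Each cube edge has $2N$ sequences and at least $N/2$ disjoint flips. Hence $c_i\notin I$ with conditional probability at least $1/4$.

Each $i\ge2$ is undrawn with probability at least $1/2$. Therefore
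$$E=\frac\xi{d-1}\big|\{i\ge2:c_i\notin I\}\big|$$
has mean at least $\xi/8$. It lies in $[0,\xi]$ and is at most the error. Thus $\mathbb P(E>\xi/16)\ge1/15$, and the same holds for some fixed $(c_1,\dots,c_d)$. ∎

**Lemma B.2.** *If there is no lifted $k$-cube, then there is a $(k,1/4)$-scheme.*

**Proof.** Call a finitely supported admissible $P$ *mixed* if both signs occur in it. Write $P_+,P_-$ for its conditional distributions. We first find scores $w_{e,T}$, indexed by cube edges $e$ and sequences $T\in Z^{k-1}$, such that every mixed $P$ satisfies
$$\max_{e,\ T\in\operatorname{supp}(P)^{k-1}}\ \tfrac12\big(\mathbb E_{P_+}w_{e,T}+\mathbb E_{P_-}w_{e,T}\big)\ge\tfrac12.\tag{2}$$
The space of such assignments is compact in the product topology, and (2) is a closed condition for each $P$. It therefore suffices to treat finitely many mixed distributions. Let $Z_0$ be the union of their supports. Let $A_s$ be the set of admissible sequences in $Z_0^k$ with sign vector $s$. It is finite and nonempty.

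Consider an edge $e=(s,s')$ in direction $i$, with $s_i=+1$. For $B\subseteq A_s$, let $\Gamma(B)\subseteq A_{s'}$ consist of the sequences that form a flip with a member of $B$. For a family $\mu=(\mu_s)$ of distributions on the sets $A_s$, put
$$G(\mu;e,B)=\mu_s(B)-\mu_{s'}(\Gamma(B)).$$

If $\mu$ is rational, represent it by lists of a common length $N$. There is no lifted $k$-cube, so on some edge every matching of flips has size less than $N/2$. The deficiency form of Hall's theorem gives a set $B$ with $G(\mu;e,B)>1/2$. By continuity, $\max_{e,B}G(\mu;e,B)\ge1/2$ for every $\mu$. By the minimax theorem, there is a distribution $\lambda$ on pairs $(e,B)$ with $\mathbb E_\lambda G(\mu;e,B)\ge1/2$ for every $\mu$.

Define $w_{e,B,T}$ as follows. On a positive $c$, it is $1$ if inserting $c$ into $T$ at position $i$ gives a member of $B$, and $-1$ otherwise. On a negative $c'$, it is $-1$ if $c'$ conflicts with a positive element of value $1$, and $1$ otherwise. This is a score.

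For one of our mixed distributions $P$, take $\mu_s=P_{s_1}\otimes\dots\otimes P_{s_k}$. The sequence $T$ of entries outside position $i$ has the same law under $\mu_s$ and $\mu_{s'}$, so
$$\mathbb E_T\,\tfrac12\big(\mathbb E_{P_+}w_{e,B,T}+\mathbb E_{P_-}w_{e,B,T}\big)=\tfrac12\big(2\mu_s(B)-1+1-2\mu_{s'}(\Gamma(B))\big)=G(\mu;e,B).$$
Let $w_{e,T}$ be the $\lambda$-average of $w_{e,B,T}$ conditional on $e$, or zero if $e$ has probability zero. Averaging the last display over $\lambda$ proves (2).

Finally, for $T\in Z^k$, let $W(T)$ contain the scores $w_{e,T'}$, where $T'$ omits the last entry of $T$, together with the two scores $\pm\operatorname{sign}$. There are at most $k2^{k-1}+2\le4^k$ of them. Suppose that $P$ gives the positive elements mass $1/2+b$. If $|b|\ge1/8$, one of the sign scores has mean at least $1/4$. Otherwise $P$ is mixed, and the score from (2) has mean at least $1/2-2|b|\ge1/4$. ∎

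**Lemma B.3.** *Suppose that a $(k,\theta)$-scheme exists. Let $S$ be a nonempty admissible set with $|S|\le n$, and put $r=\lfloor2\theta^{-2}\ln n\rfloor+1$. There are $T_1,\dots,T_r\in S^k$ and $w_t\in W(T_t)$ such that $\sum_tw_t>0$ on $S$.*

**Proof.** In round $t$, apply the scheme to the distribution $P_t$ on $S$ proportional to $\exp(-\theta\sum_{j<t}w_j)$. Hoeffding's lemma gives $\mathbb E_{P_t}e^{-\theta w_t}\le e^{-\theta^2+\theta^2/2}$. Hence
$$\sum_{c\in S}\exp\Big(-\theta\sum_tw_t(c)\Big)\le ne^{-r\theta^2/2}<1.\qquad∎$$

**Lemma B.4.** *If a $(k,\theta)$-scheme and a lifted $d$-cube both exist, then $d\lesssim k\theta^{-2}\ln^2(2k/\theta)$.*

**Proof.** Given $n$ examples, output the positive set of the sum in Lemma B.3. It is described by $K=kr$ examples and one of $4^K$ messages. By Lemma A.1, its error is at most $1/16$ with probability $15/16$ when $n=\lceil Ck\theta^{-2}\ln^2(2k/\theta)\rceil$. Lemma B.1 with $\xi=1$ gives $d\le2n$. ∎

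## C Proofs for Section 3: Robust Regression

Let $E_h(x)=[\inf_{\mathcal U(x)}h,\ \sup_{\mathcal U(x)}h]$, and put
$$e_h(f,x)=\sup_{z\in\mathcal U(x)}\operatorname{dist}(f(z),E_h(x)).$$
A continuous convex function attains its maximum over $E_h(x)$ at an endpoint. Hence every convex $L$-Lipschitz loss satisfies
$$\sup_{z\in\mathcal U(x)}\ell(f(z),y)\le\sup_{z\in\mathcal U(x)}\ell(h(z),y)+L\,e_h(f,x).\tag{3}$$

**Lemma C.1.** *Let $d=\operatorname{lfat}(\gamma)<\infty$. Then $\ln|\mathcal F_\gamma|\lesssim(d+1)\ln^2n$. For each fixed $h\in\mathcal H$, with probability at least $1-\delta$, some $f\in\mathcal F_\gamma$ satisfies*
$$\mathbb P_x\big(e_h(f,x)>\gamma+1/n\big)\lesssim\frac{(d+1)\ln^2n+\ln(1/\delta)}n .$$

**Proof.** The scheme used by Algorithm 1 exists by Lemma B.2. Each member of $\mathcal F_\gamma$ is described by $K\lesssim(d+1)\ln n$ sample points, their signs and grid values, and positions in the lists $W(T)$. This requires at most $(8(n+1))^K$ messages, which gives the size bound.

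For each sampled $x$, round the endpoints of $E_h(x)$ outward to grid values $a\le a'$. Form $(x,a,+1)$ and $(x,a',-1)$. These $2n$ signed examples are all $0$-satisfied by $h$. By Lemma B.3 and (1), some $f\in\mathcal F_\gamma$ $\gamma$-satisfies them all, so $e_h(f,x)\le\gamma+1/n$ on the sample. Apply Lemma A.1 to the indicator of $e_h(f,x)>\gamma+1/n$. ∎

**Proof of Theorem 3.1.** The equivalence follows from (a) and (c).

(a) Fix $h$ with error within $1/n$ of the infimum. The $\ell_p$ loss is convex, $p$-Lipschitz and bounded by $1$. By (3) and Lemma C.1, with probability $1-\delta/2$ some member of $\mathcal F_\gamma$ has excess error at most
$$p\gamma+\frac{p+1}n+C\,\frac{(d+1)\ln^2n+\ln(1/\delta)}n .$$
By Hoeffding's inequality, with probability $1-\delta/2$ selection on $S_2$ adds at most $C\sqrt{\ln(4|\mathcal F_\gamma|/\delta)/n}$. Solving for $n$ proves (a).

(b) Give a signed example $c=(x,a,s)$ the label $y=(1+s)/2$, and put
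$$b(c)=|a-y|,\qquad v_f(c)=\sup_{z\in\mathcal U(x)}|f(z)-y|.$$
If $h$ $0$-satisfies $c$, then $v_h(c)\le b(c)$. If $c,c'$ conflict, then $b(c)+b(c')<1-2\gamma$. Evaluating $f$ at a common perturbation gives $v_f(c)+v_f(c')\ge1$. Thus, for every $f$,
$$w_f=\tfrac12(b-v_f+\gamma)$$
is a score. Let $W(T)=\{w_f\}$, where $f$ is the learner's output on the labeled version of $T$.

Let $P$ be finitely supported and admissible. On its labeled version, some $h$ has error at most $\mathbb E_Pb$. The learner succeeds with positive probability, so some $T\in\operatorname{supp}(P)^m$ gives $\mathbb E_Pv_f\le\mathbb E_Pb+\gamma-\epsilon$. Then $\mathbb E_Pw_f\ge\epsilon/2$. We have an $(m,\epsilon/2)$-scheme, and Lemma B.4 applies.

(c) Define $W(T)$ in the same way from the $\ell_p$ learner, and put $\epsilon_0=\frac12(\gamma/2)^p$. Given $P$, let $\bar b=\max\{b,\gamma/2\}$. Reweight $P$ by $\bar b^{1-p}/M$, where $M=\mathbb E_P\bar b^{1-p}\le(2/\gamma)^{p-1}$. The resulting distribution $\bar P$ has the same support as $P$. Hence some $T\in\operatorname{supp}(P)^m$ gives $\mathbb E_{\bar P}(v_f^p-\bar b^p)\le\epsilon_0$.

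By convexity, $v_f^p-\bar b^p\ge p\bar b^{p-1}(v_f-\bar b)$. Therefore
$$\mathbb E_P(v_f-\bar b)\le M\epsilon_0/p\le\gamma/4 .$$
It follows that $\mathbb E_P(v_f-b)\le3\gamma/4$, so $\mathbb E_Pw_f\ge\gamma/8$. Apply Lemma B.4. ∎

**Proof of Proposition 3.3(a).** Let $m$ be the sample size in Lemma A.4 and let $n=2m$. For each admissible sequence $T$, fix $h_T\in\mathcal H$ that $0$-satisfies it. Given $n$ signed examples, take the pointwise median of $h_T$ over all $n^m$ ways to draw $T$ from them. Output the set of examples that this median $\gamma$-satisfies.

Fix an admissible sequence $(x_i,a_i,s_i)_{i\le n+1}$. Call $i$ *bad* if the output on the other $n$ examples misses the $i$th. For bad $i$, let $z_i\in\mathcal U(x_i)$ witness the failure. Otherwise put $z_i=x_i$. Consider the functions
$$g_h(i)=\max\{0,\ s_i(a_i-h(z_i))\}.$$
Truncation at zero, coordinatewise shifts and reflections, and repetition of points do not increase the fat-shattering dimension. Draw $T$ using $m$ uniform indices from $[n+1]$. Since $g_{h_T}$ vanishes on these indices, Lemma A.4 bounds the expected fraction of $i$ with $g_{h_T}(i)>\gamma$ by $2\cdot10^{-4}$.

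A bad index $i$ is avoided by $T$ with probability at least $1/2$. Conditional on this, $g_{h_T}(i)>\gamma$ with probability at least $1/2$, by the definition of the median. So the fraction of bad indices is below $10^{-3}$. By exchangeability, the expected error on every admissible distribution is at most $10^{-3}$. Markov's inequality and Lemma B.1 with $\xi=1$ give $\operatorname{lfat}(\gamma)\le2n$. ∎

**Proof of Proposition 3.3(b) and the example in Remark 5.3.** Fix $k\ge2$. For each pair $i<j$ in $[k]$, take a copy of the path $\mathbb Z$. Color its edges $\{2l,2l+1\}$ by $i$ and its other edges by $j$. Associate the residues $0,1,2,3$ modulo $4$ with
$$(s_i,s_j)=(+,+),\ (-,+),\ (-,-),\ (+,-).$$
Crossing an edge reverses exactly the sign named by its color.

A *state* $\omega$ consists of $s\in\{\pm1\}^k$ and, for each pair $\{i,j\}$, a position $t_{ij}\in\{0,\dots,8k-1\}$ with the residue prescribed by $s$. Its *$i$th tag* $\tau_i(\omega)$ records $s_i$ and, for every $j\ne i$, the $j$-colored edge containing $t_{ij}$.

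The *$i$th move* reverses $s_i$ and moves each $t_{ij}$ across its $i$-colored edge. It is injective and preserves every tag other than the $i$th. Among the states with a given $s$, it leaves the allowed range for a fraction at most $(k-1)/(2k)$.

The domain has a point $z_i$ for each $i$ and a point $x_{i,\tau}$ for each possible $i$th tag $\tau$. Put $\mathcal U(x_{i,\tau})=\{x_{i,\tau},z_i\}$ and $\mathcal U(z_i)=\mathcal X$. Define
$$h_\omega(z_i)=\frac{1+s_i}2,\qquad h_\omega(x_{i,\tau})=\begin{cases}h_\omega(z_i),&\tau=\tau_i(\omega),\\1-h_\omega(z_i),&\text{otherwise.}\end{cases}$$
The function $h_\omega$ is constant on $\mathcal U(x)$ exactly at the $k$ points $x=x_{i,\tau_i(\omega)}$. In particular, $V\le k$ when $\eta=0$.

For each $s$, list the sequences $(x_{i,\tau_i(\omega)},(1+s_i)/2,s_i)_{i\le k}$ over all states with sign vector $s$. The lists have equal length. On each cube edge, the corresponding move matches at least half of the sequences by flips, and we complete the matching arbitrarily. This gives a lifted $k$-cube for $\operatorname{ldim}(0,0)$ and for $\operatorname{lfat}(\gamma)$ at every $\gamma<1/2$.

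Suppose that a $2$-cube with $N=1$ exists. A positive example in a conflict has $a>0$, and a negative one has $a<1$. A binary function realizing such an example is therefore constant on its perturbation set. So the first conflicting pair lies at points $x_{i,\cdot}$, the second lies at points $x_{j,\cdot}$, and four states realize the four combinations. All sign combinations occur, so $i\ne j$.

Choose among the four states one with largest $t_{ij}$. Another of the four has the same $j$th tag and the opposite $s_i$, so its position is the $i$-colored neighbor of $t_{ij}$. Likewise, the position of a third is the $j$-colored neighbor. One of these neighbors is $t_{ij}+1$, a contradiction.

For Proposition 3.3(b), take the disjoint union over $k$. On the other blocks, extend each $h_\omega$ by $0$ at the $z$ points and $1$ at the $x$ points. It is then constant on no perturbation set outside its own block. A $2$-cube with $N=1$ would thus lie in a single block, which we have excluded. ∎

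## D Proofs for Section 4: Chaining and Aggregation

The next lemma is a variant of star and midpoint aggregation [Au07, KRV24].

**Lemma D.1.** *Let $p>1$ and let $\mathcal F$ be a finite class. From $n$ examples one can find a function whose robust $\ell_p$ error, with probability at least $1-\delta$, exceeds the least error in $\mathcal F$ by at most $C\frac p{p-1}\ln(2|\mathcal F|/\delta)/n$.*

**Proof.** Put $\lambda=(p-1)/p$. Differentiation shows that $t\mapsto e^{-\lambda|t|^p}$ is concave on $[-1,1]$. Write $\ell_f$ for the robust loss. Then $e^{-\lambda\ell_f}$ is an infimum of concave functions of $f$, so it is concave in $f$. Using $\ln\cosh t\ge t^2/3$ for $|t|\le1$, we get
$$\Gamma_{fg}:=\tfrac12(\ell_f+\ell_g)-\ell_{(f+g)/2}\ge\frac1\lambda\ln\cosh\frac{\lambda(\ell_f-\ell_g)}2\ge\frac\lambda{12}(\ell_f-\ell_g)^2 .$$
Also $\Gamma_{fg}\le1$. Let $r=C\ln(2|\mathcal F|/\delta)/(\lambda n)$. By Bernstein's inequality, with probability $1-\delta$, the empirical means of $\ell_g-\ell_f$ and of $\Gamma_{fg}$ are within $\mathbb E\Gamma_{fg}/10+r$ of their expectations, for all $f,g\in\mathcal F$.

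Let $f$ be an empirical minimizer. Put $A_g=\mathbb E(\ell_g-\ell_f)$ and $B_g=\mathbb E\Gamma_{fg}$, and denote their empirical versions by hats. Choose $g$ minimizing $\hat A_g-\hat B_g$, and output $(f+g)/2$. Let $g^\star$ be a best member of $\mathcal F$. The error of the output minus the error of $f$ is
$$\tfrac12A_g-B_g\le\tfrac12(\hat A_g-\hat B_g)+r\le\tfrac12A_{g^\star}-\tfrac25B_{g^\star}+2r .$$
Since $\hat A_{g^\star}\ge0$, we have $-A_{g^\star}\le B_{g^\star}/10+r$. The right side is therefore at most $A_{g^\star}+3r$. ∎

**Proof of Theorem 4.1.** Each $g_j(z)$ lies between $g_{j-1}(z)$ and $f_j(z)$, so it lies in $[0,1]$. Fix $h\in\mathcal H$ with error within $L\gamma_J$ of the infimum. Apply Lemma C.1 at all levels, noting that $1/n\le\gamma_j$. With probability $1-\delta/3$, there are $f_j^\star\in\mathcal F_{\gamma_j}$ and sets $B_j$ with $\mathbb P(B_j)\lesssim\Lambda_j/n$ such that $e_h(f_j^\star,x)\le2\gamma_j$ outside $B_j$.

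Let $g_j^\star$ be the corresponding chain, and put $e_j=e_h(g_j^\star,x)$. If $x\notin B_j$, then for each $z\in\mathcal U(x)$ step $j$ either ends within $2\gamma_j$ of $E_h(x)$ or reduces the distance to it by $2\gamma_j$. Thus $e_j\le\max\{2\gamma_j,e_{j-1}-2\gamma_j\}$. If $x\in B_j$, then $e_j\le e_{j-1}+2\gamma_j$. Since $e_0\le2\gamma_0$, induction gives
$$e_J\le2\gamma_J+4\sum_{j=1}^J\gamma_j\mathbf 1\{x\in B_j\}.$$
By (3), the excess error of $g_J^\star$ is
$$\lesssim L\Big(\gamma_J+\sum_{j=1}^J\gamma_j\min\{1,\Lambda_j/n\}\Big).\tag{4}$$

Since $\operatorname{lfat}$ is nonincreasing, the logarithm of the number of prefixes of length $j$ is $O(\Lambda_j)$. The robust losses of $g_j$ and $g_{j-1}$ differ pointwise by at most $2L\gamma_j$. Apply Hoeffding's inequality on $S_2$. With probability $1-\delta/3$, every such difference has empirical mean within $CL\gamma_j\sqrt{\Lambda_j/n}$ of its expectation.

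Chains with a common prefix of length $j_0$ share $g_{j_0}$. So the function chosen for the prefix $(f_1^\star,\dots,f_{j_0}^\star)$ has error at most that of $g_J^\star$ plus $CL\sum_{j>j_0}\gamma_j\sqrt{\Lambda_j/n}$.

For $j_0=0$, combine this with (4) and $\min\{1,t\}\le\sqrt t$. For $j_0\ge1$, the terms of (4) with $j\le j_0$ total at most $L\Lambda_{j_0}/n$, and Lemma D.1 on $S_3$ adds $C\frac p{p-1}\Lambda_{j_0}/n$. Take $L=p$. ∎

**Proof of Corollary 4.2.** If $q>2$, choose $\gamma_J$ of order $n^{-1/q}$ in the first bound of Theorem 4.1. If $q\le2$, choose $\gamma_J$ of order $1/n$. For $p>1$ and $q<2$, use the second bound with $\gamma_{j_0}$ of order $n^{-1/(2+q)}$. The resulting errors are $\tilde O(n^{-1/q})$, $\tilde O(n^{-1/2})$ and $\tilde O(n^{-2/(2+q)})$, respectively. This proves the upper bounds, including the one for the interval loss.

For the lower bound, label $(x,a,+1)$ by $[a,1]$ and $(x,a,-1)$ by $[0,a]$. On an admissible distribution, some $h$ has zero interval loss. A predictor with error at most $\gamma/16$ fails to $\gamma$-satisfy a set of mass at most $1/16$. Lemma B.1 gives $\mathcal M(\gamma/16,\delta)\ge(\operatorname{lfat}(\gamma)-1)/2$. ∎

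## E Proofs for Section 5: Robust $(\eta,\beta)$-Regression

### E.1 Learnability

**Proof of Theorem 5.1.** Forgetting the signs turns an admissible distribution into a realizable one. A predictor that robustly fits $(x,a)$ within $\eta+\beta$ also $(\eta+\beta)$-satisfies $(x,a,s)$. Lemma B.1 with $\xi=16\epsilon$ therefore gives the lower bound.

For the upper bounds, take a largest subsample contained in some $R_h$, and include each of its examples with both signs. Lemmas B.2 and B.3 and (1) give a predictor that fits this subsample within $\eta+\beta$. It is described by $K\lesssim(D+1)\ln n$ examples and one of $8^K$ messages. If the subsample is empty, any such predictor will do. Lemma A.1 gives the realizable bound. In the agnostic case, combine Lemma A.1 with Hoeffding's inequality for one nearly optimal $h$. ∎

### E.2 The packing lemma

**Proof of Lemma 5.4.** It suffices to treat finite $\mathcal P$ with $|\mathcal P|\ge2$. Let $R,R'$ be independent uniform members of $\mathcal P$. For a vertex $c$, put $p_c=\mathbb P(c\in R)$, and define
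$$v=v(\mathcal P)=\sum_cQ(c)p_c(1-p_c)=\mathbb E\,Q(R\setminus R').$$
The separation of $\mathcal P$ gives $v\ge\Delta/4\ge4\rho$. We will find a nonempty $\mathcal P'\subseteq\mathcal P$ with
$$v(\mathcal P')\le v-\frac{v^2}{128},\qquad\ln\frac{|\mathcal P|}{|\mathcal P'|}\lesssim(d+1)\ln^2\frac{2(d+1)}\Delta.\tag{5}$$
This implies the lemma. Each application of (5) increases $1/v$ by at least $1/128$, and $1/v\le4/\Delta$ as long as two sets remain. So only one set remains after $O(1/\Delta)$ applications.

*Step 1: a measure on edges.* Fix a finite set $Z_0$ with $Q(Z_0)\ge1-\rho$. All edges inside $(R\cup R')\cap Z_0$ run between $R\setminus R'$ and $R'\setminus R$. Removing a vertex cover $K$ of these edges leaves an independent set, so
$$Q(R\cup R')-\rho-Q(K)\le\alpha(Q)\le Q(R')+\rho .$$
Thus every cover has weight at least $Q(R\setminus R')-2\rho$. By max-flow min-cut, there is a fractional matching of at least this mass from $R\setminus R'$ to $R'\setminus R$, with vertex capacities $Q$.

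Average these matchings over $R,R'$. We obtain a measure on ordered edges $(c,c')$ of mass at least $v-2\rho\ge v/2$. Each of its two marginals is at most $Q(c)p_c(1-p_c)$ at every vertex $c$. Delete the edges with $\min\{p_c,p_{c'}\}\le v/8$. This removes mass at most $v/4$. The remaining measure $\nu$ has mass in $[v/4,v]$.

*Step 2: a partition of $\mathcal P$.* View $R$ as a partial function on ordered edges $(c,c')$. Its value is $+1$ if $c\in R$, is $-1$ if $c'\in R$, and is otherwise undefined. This is well defined because $R$ is independent. The resulting partial class has VC dimension at most $d$.

Apply Appendix B to pairs $(e,s)$ of an edge and a sign, where $(e,+1)$ conflicts only with $(e,-1)$, and a set is admissible if it agrees with some $R\in\mathcal P$. A total binary function $\phi$ gives the score $(e,s)\mapsto s\phi(e)$. Lemma A.3 therefore supplies a $(3d+3,1/3)$-scheme.

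Put $\tau=v^2/512$, and draw $M=\lceil C((d+1)/\tau)^2\rceil$ independent edges from the normalization of $\nu$. For each $R$, apply Lemma B.3 to the sampled edges on which $R$ is defined. If there are none, use any sum of the form given in that lemma. Extend the resulting conflict-free set, by a fixed rule, to a choice $\phi_R$ of one endpoint of every edge.

Say that $R$ *errs* on an edge if it contains the endpoint that $\phi_R$ does not choose. It errs on no sampled edge. The choice $\phi_R$ is described by $K\lesssim(d+1)\ln M$ sampled edges and one of $8^K$ messages. By Lemma A.1 with confidence parameter $\tau/2$, the expected normalized mass of the edges on which $R$ errs is at most $\tau$. Average over $R$ and fix a suitable sample of edges. Writing $\operatorname{err}(e)=\mathbb P_R(R\text{ errs on }e)$, we obtain
$$\sum_e\nu(e)\operatorname{err}(e)\le v\tau.$$
Partition $\mathcal P$ into cells according to $\phi_R$. The number $B$ of cells satisfies $\ln B\lesssim(d+1)\ln^2M$.

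*Step 3: the partition reduces $v$.* Let $\mathcal C$ be the cell of a uniform $R$, and let $X_c$ be the fraction of members of $\mathcal C$ that contain $c$. Then $\mathbb EX_c=p_c$, and
$$v-\mathbb E\,v(\mathcal C)=\sum_cQ(c)\operatorname{Var}X_c .$$
For $e=(c,c')$, the product $X_cX_{c'}$ is at most the fraction of the cell that contains the unchosen endpoint. Hence $\mathbb EX_cX_{c'}\le\operatorname{err}(e)$, and
$$\tfrac12(\operatorname{Var}X_c+\operatorname{Var}X_{c'})\ge-\operatorname{Cov}(X_c,X_{c'})\ge p_cp_{c'}-\operatorname{err}(e).$$
Sum this inequality with weights $\nu(e)/\max\{p_c,p_{c'}\}$. Both marginals of these weights are at most $Q$, so
$$\sum_cQ(c)\operatorname{Var}X_c\ge\sum_e\nu(e)\Big(\min\{p_c,p_{c'}\}-\frac8v\operatorname{err}(e)\Big)\ge\frac{v^2}{32}-8\tau=\frac{v^2}{64}.$$

The cells of relative size below $v/(128B)$ have total probability at most $v/128$. Some other cell $\mathcal P'$ therefore satisfies
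$$v(\mathcal P')\le\frac{v-v^2/64}{1-v/128}\le v-\frac{v^2}{128}.$$
Together with the bound on $B$, this proves (5). ∎

### E.3 Agnostic sample complexity

**Proof of Theorem 5.2.**

*Lower bound.* We argue as in [MHS19]. Take $d$ shattered edges. They are disjoint, since otherwise some choice of endpoints would contain an edge. Identify their endpoints with $[d]\times\{\pm1\}$. Every classifier on $[d]$ is realized by a member of $\mathcal R$. Every independent set extends, on these endpoints, to a classifier of at least the same accuracy. The agnostic lower bound $d/(320\epsilon^2)$ for all classifiers on $d$ points therefore applies [AB99, Theorem 5.2]. Its proof averages over distributions, so it covers randomized learners. The second term comes from Theorem 5.1.

*Parameters.* Assume $n\ge d+2$, and put
$$b=\sqrt{\frac{(d+1)\ln^2n+\ln(1/\delta)}n},\qquad u=C_1\frac{(V+1)\ln n+\ln(1/\delta)}n,$$
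$$r=C_2(b\ln n+u),\qquad t_j=2^{-j}+r,$$
where $C_1$ and then $C_2$ are sufficiently large constants. In particular $t_j\ge\max\{b,u,1/n\}$.

The set $\mathcal Q_j$ is convex and contains $\mathcal D_j$. The independent sets form a compact space in the product topology, and $I\mapsto Q(I)$ is continuous because $Q$ has countable support. The minimax theorem, applied to the Radon probability measures on this space, gives the random set $I_j$. So Algorithm 3 is well defined.

The sets $R\setminus R'$ and $R\triangle R'$, for $R,R'\in\mathcal R$, have growth function $\Pi(2n)\le2(2n+1)^{2V}$. By Lemma A.2, with probability $1-\delta/4$, every such set $A$ satisfies, in every round $j$,
$$|\mathcal D(A)-\mathcal D_j(A)|\le\sqrt{u\mathcal D(A)}+u\le\tfrac12\mathcal D(A)+\tfrac32u.\tag{6}$$
When (6) holds in round $j$, the distribution $\mathcal D$ meets the second constraint defining $\mathcal Q_j$, and
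$$\mathcal D(R\triangle R')\le2\mathcal D_j(R\triangle R')+3u\le4Q_j(R\triangle R')+7u.\tag{7}$$

*The true distribution belongs to every $\mathcal Q_j$.* It remains to check the first constraint. It is vacuous for $j=0$, because $t_0\ge1$. Condition on $S_0,\dots,S_j$, and suppose that (6) holds in round $j$. The family $\mathcal F_{j+1}$ is now fixed, and we may assume it is nonempty.

Let $250t_j\le\Delta\le1$. By (7), sets at $\mathcal D$-distance more than $\Delta$ are at $Q_j$-distance at least $\Delta/5$. Apply Lemma 5.4 with $\rho=3t_j$ to a maximal separated subfamily. It follows that $\mathcal F_{j+1}$ contains a $\Delta$-net in $\mathcal D$-distance whose size has logarithm $O(nb^2/\Delta)$.

Take such nets at the scales $\Delta_k=2^{-k}$, for $0\le k\le K$. Here $K$ is the last index with $\Delta_K\ge250t_j$, or $0$ if there is none. The net at scale $1$ is a single set. Note that $K\le\log_2n$ and $\Delta_K\le500t_j$.

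For $R\in\mathcal F_{j+1}$, let $R_k$ be a nearest member of the $k$th net. Then $\mathcal D(R_k\triangle R_{k-1})\le3\Delta_k$. Write $G=\mathcal D-\mathcal D_{j+1}$. Apply Bernstein's inequality with a union bound over the pairs $(R_k,R_{k-1})$. With conditional probability $1-\delta/(4J)$, we have $|G(R_0)|\lesssim b$ and
$$|G(R_k)-G(R_{k-1})|\lesssim\sqrt{\Delta_k\cdot\frac{b^2}{\Delta_k}}+\frac{b^2}{\Delta_k}\lesssim b$$
for all $R$ and $1\le k\le K$. The last inequality uses $\Delta_k\ge t_j\ge b$.

Inequality (6) in round $j+1$ gives $|G(R)-G(R_K)|\le2\sqrt{u\Delta_K}+2u$. Hence
$$\sup_{R\in\mathcal F_{j+1}}|G(R)|\le C\big(b\ln n+\sqrt{ut_j}+u\big)\le\tfrac12t_j+C'(b\ln n+u)\le t_{j+1},$$
provided $C_2\ge2C'$. The constant $C'$ does not depend on $C_2$. Thus, with probability at least $1-\delta/2$, we have $\mathcal D\in\mathcal Q_j$ for every $j$.

*Some round succeeds.* Fix $R^\star\in\mathcal R$ with $\mathcal D(R^\star)\ge\sup_{R\in\mathcal R}\mathcal D(R)-r$. Suppose that $R^\star\in\mathcal F_j$ and $\alpha_j<\mathcal D(R^\star)$. Since $\mathcal D$ and $Q_j$ both belong to $\mathcal Q_j$,
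$$\alpha(Q_j)\le\mathcal D(R^\star)+t_j\le Q_j(R^\star)+3t_j,$$
so $R^\star\in\mathcal F_{j+1}$. Consequently, either $\alpha_j\ge\mathcal D(R^\star)$ for some $j$, or $R^\star\in\mathcal F_J$. In the second case,
$$\alpha_J\ge\inf_{Q\in\mathcal Q_J}Q(R^\star)\ge\mathcal D(R^\star)-2t_J.$$
In both cases some $j$ satisfies $\mathbb E\,\mathcal D(I_j)\ge\alpha_j\ge\mathcal D(R^\star)-4r$.

*Selection.* A random variable in $[0,1]$ is at least its mean minus $1/n$ with probability at least $1/n$. So, with probability $1-\delta/4$, one of the copies of $I_j$ has weight at least $\mathcal D(R^\star)-5r$. By Hoeffding's inequality and a union bound over all the copies, with probability $1-\delta/4$ selection on $S'$ loses $O(b)$.

The excess error is therefore $O(r)$ with probability at least $1-\delta$. The algorithm uses $(J+2)n$ examples, and the excess error is at most $\epsilon$ for
$$n=\tilde O\left(\frac{d+\ln(1/\delta)}{\epsilon^2}+\frac V\epsilon\right).\qquad∎$$
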